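# Optimal Complexity and Super-Optimal Outputs for Bi-Level Optimization Problems with a Smoothable Inner Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth, $\sigma$-strongly convex function $\omega$ over the minimizers of a sum $f+h+g$ of convex functions. Here $f$ is $L_f$-smooth, $h$ is $(\alpha,\beta)$-smoothable and $g$ has a computable proximal mapping. Let $v(\varepsilon)$ be the decrease of the optimal outer value when inner optimality is relaxed by $\varepsilon$; it always tends to zero with $\varepsilon$. For tolerances with $L_f\delta\le\sigma\varepsilon$, our method reaches inner error $\varepsilon$ and outer excess at most $\delta$ with
$$O\Big(\varepsilon^{-1}\sqrt{\alpha\beta\max\{v(\varepsilon),\delta\}/\sigma}\Big)$$
smoothed gradients of $h$, plus an additive squared logarithm. It needs no knowledge of $v$ and no error bound. For small $\delta$, its outputs never exceed the optimal outer value, unless the bi-level solution already minimizes $\omega$ over the domain of $g$. For every concave upper bound on $v$, we prove a matching lower bound for deterministic methods in high dimension. We also treat outer functions with an additional smoothable term.

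**Keywords:** Bi-Level Optimization, Convex Problems, Smoothing, Tikhonov Regularization, Gradient Sliding, Lower Complexity Bounds

## 1. Introduction

A simple bi-level problem selects one solution of a convex program by means of a second criterion. Its outer level is
$$\min_{x\in X^*}\omega(x),\tag{OP}$$
where $\omega$ is strongly convex and $X^*$ is the solution set of the inner level. In the classical model the inner level is
$$\min_{x\in\mathbb R^d}\{f(x)+g(x)\},\tag{P1}$$
with $f$ smooth and $g$ accessible through its proximal mapping.

The indirect approach to (OP)-(P1) is Tikhonov regularization [2], which adds $\theta\omega$ to the inner objective. Solodov [3] let $\theta$ vanish along the iterations, and accelerated variants appear in [4] [5]. For strongly convex $\omega$, Samadi *et al.* [6] obtained complexity $\tilde O(\varepsilon^{-1/2})$, where $\tilde O$ hides logarithmic factors. Song *et al.* [7] analyzed the regularization error through a value function. Under a Hölderian error bound of order $p>1$, they improved the complexity to $\tilde O(\varepsilon^{-(p-1)/(2p)})$ by choosing $\theta$ according to $p$.

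Among the direct approaches, the minimal norm gradient method of Beck and Sabach [8] has inner rate $O(1/\sqrt n)$. Its iterates are *super-optimal*: their outer values do not exceed the optimal one. Sabach and Shtern [9] reached the inner rate $O(1/n)$ with BiG-SAM, and Doron and Shtern [10] removed strong convexity with a level-set method. The bisection methods of Wang *et al.* [11] and Zhang *et al.* [12] are optimal up to logarithmic factors. It is also shown in [12] that zero-respecting methods cannot in general guarantee a uniform two-sided outer error.

We consider the more general inner level
$$\min_{x\in\mathbb R^d}\{H(x):=f(x)+h(x)+g(x)\},\tag{P2}$$
in which $h$ is a second nonsmooth function, available through smooth approximations $h_\mu$ [14] [15]. Xiaoyin and Yang [1] applied BiG-SAM after replacing $h$ by a fixed $h_\mu$. Their main result, Theorem 3.2, gives inner accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, with a constant at least quadratic in the condition number of $\omega$. It gives no outer guarantee, and the iterates can converge to a wrong point (Remark 2.1).

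Recently, Boţ *et al.* [13] treated three-term objectives with linear compositions. Under a summability condition, they obtained an inner residual $O(n^{-\gamma})$ and an outer gap $O(n^{-(1-\gamma)})$ for $0<\gamma<1$. Inserting $h_\mu$ with $\mu\asymp\varepsilon$ into [6] [7] [12] suggests a bound $\tilde O(\varepsilon^{-1})$, with a better exponent if an error bound is known in advance. We regard this as the benchmark, and improve on it as follows.

- For smooth $\omega$ and outer tolerance $\delta\le\min\{v(\varepsilon),\sigma\varepsilon/L_f\}$, the leading cost is $\varepsilon^{-1}\sqrt{\alpha\beta v(\varepsilon)/\sigma}$ (Theorem 3.1). It contains no logarithmic factor and no condition number, and $v$ is not an input. Compared with the S-FISTA bound for the inner problem alone [14], the initial distance is replaced by the vanishing radius $\sqrt{v(\varepsilon)/\sigma}$.
- At this cost the outputs are super-optimal, provided that $\delta$ is small and the bi-level solution does not already minimize $\omega$ over $\operatorname{dom}g$. The gradients of $f$ and $\omega$ obey separate, much smaller bounds.
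- For deterministic methods in high dimension, the leading cost is optimal for every concave upper bound on $v$ (Theorem 3.2).

To our knowledge, these bounds are new for (OP)-(P2). The known techniques behind them are credited where they are used.

Section 2 introduces $v$ and an accelerated subroutine. Section 3 presents the method, its complexity and the lower bound. Section 4 deals with nonsmooth outer functions, and Section 5 concludes.

## 2. Motivation and Construction

A function is called $L$-smooth if its gradient is $L$-Lipschitz continuous.

**Definition 2.1.** [14] A convex function $h:\mathbb R^d\to\mathbb R$ is $(\alpha,\beta)$-smoothable, with $\alpha,\beta>0$, if for each $\mu>0$ there is a convex $(\alpha/\mu)$-smooth function $h_\mu$ such that $h_\mu\le h\le h_\mu+\beta\mu$.

**Assumption I.**

i) $f:\mathbb R^d\to\mathbb R$ is convex and $L_f$-smooth.

ii) $h:\mathbb R^d\to\mathbb R$ is $(\alpha,\beta)$-smoothable.

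iii) $g:\mathbb R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and convex.

iv) The solution set $X^*$ of (P2) is nonempty.

**Assumption II.** $\omega:\mathbb R^d\to\mathbb R$ is $\sigma$-strongly convex and $L_\omega$-smooth. We put $\kappa=L_\omega/\sigma$.

Unlike [1], we do not assume that $H$ has bounded level sets. Our method uses the constants above, the gradients $\nabla f$, $\nabla h_\mu$, $\nabla\omega$ and the proximal mappings of $g$. It also uses a few values of $H$ and $\omega$, which the method of [1] does not need.

Let $x^*$ be the unique solution of (OP)-(P2), and set
$$H^*=H(x^*),\qquad \omega^*=\omega(x^*),\qquad \omega_{\min}=\inf_{\operatorname{dom}g}\omega,\qquad \Delta=\omega^*-\omega_{\min}.$$

**Remark 2.1.** Contrary to Remark 2.1 of [1], smoothing can change the inner solution set for every $\mu>0$. On $\mathbb R$, take $f=g=0$, $h(x)=\max\{0,x-1,-x-1\}$ and
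$$h_\mu(x)=\mu\ln\frac{1+e^{(x-1)/\mu}+e^{(-x-1)/\mu}}{3}.$$
This is a smoothing with parameters $(1,\ln3)$. We have $X^*=[-1,1]$, whereas $h_\mu$ is even and strictly convex, so its only minimizer is $0$. For $\omega(x)=\frac12(x-2)^2$, the method of [1] therefore converges to $0$, although $x^*=1$.

The complexity will be governed by
$$v(t)=\omega^*-\min\{\omega(x):H(x)\le H^*+t\},\qquad t\ge0.\tag{2.1}$$
Up to shifts and signs, this is the inverse of the value function used in [7] [11].

**Lemma 2.1.** Let Assumption I hold, and let $\omega:\mathbb R^d\to\mathbb R$ be $\sigma$-strongly convex.

i) The function $v$ is concave and nondecreasing, $0=v(0)\le v\le\Delta$, and $v(t)\to0$ as $t\downarrow0$.

ii) If $H(y)\le H^*+t$ and $\omega(y)\le\omega^*+\delta$, then
$$\omega(y)\ge\omega^*-v(t),\qquad \|y-x^*\|^2\le\frac{8v(t)+4\delta}{\sigma}.$$

*Proof.* The minimum in (2.1) is attained at some point $x_t$, since $\omega$ is continuous and coercive. Monotonicity and the bounds on $v$ are immediate. Concavity follows by taking convex combinations of the points $x_t$.

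Since $\omega(x_t)\le\omega^*$, these points are bounded. By lower semicontinuity, their cluster points as $t\downarrow0$ lie in $X^*$. Hence $\liminf_{t\downarrow0}\omega(x_t)\ge\omega^*$, which proves i).

The first inequality in ii) is the definition of $v$. The midpoint $z$ of $y$ and $x^*$ also satisfies $H(z)\le H^*+t$. Therefore
$$\omega^*-v(t)\le\omega(z)\le\omega^*+\frac\delta2-\frac\sigma8\|y-x^*\|^2.\qquad\square$$

**Remark 2.2.** Under Assumption II, suppose that $\operatorname{dist}(x,X^*)^p\le c_0(H(x)-H^*)$ whenever $H(x)-H^*\le t_0$, where $p\ge1$. If $\bar x$ is the projection of $x$ onto $X^*$, then convexity and the optimality of $x^*$ give
$$\omega(x)-\omega^*\ge\langle\nabla\omega(x^*),x-x^*\rangle\ge\langle\nabla\omega(x^*),x-\bar x\rangle.$$
Thus $v(t)\le\|\nabla\omega(x^*)\|(c_0t)^{1/p}$ for $t\le t_0$.

We next need a subroutine that evaluates each gradient at its own frequency. For two smooth terms, such a separation is due to Lan and Ouyang [16]. The version below combines the accelerated scheme of Auslender and Teboulle [18] with averaged proximal centers, which are used on several time scales by Zhang and Jaillet [17].

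Let $\Phi=g+\sum_{i=1}^q\varphi_i$ be $m$-strongly convex, where $q\le4$ and each $\varphi_i$ is convex and $L_i$-smooth. Let $K_i$ be the smallest number in $\{1,2,4,\dots\}$ with $K_i\ge14\sqrt{L_i/m}$, and put
$$N=\max_iK_i,\qquad T_i=\frac N{K_i},\qquad a=\frac{28}{mN},\qquad A_s=\frac4m+sa.$$

> **Multi-rate scheme**
>
> **Initialization:** $x_0\in\operatorname{dom}g$ and $c_1=\dots=c_q=x_0$.
>
> **General Step** ($s=1,\dots,N$):
>
> 1. For each $i$ such that $T_i$ divides $s-1$, set
> $$p_i=\nabla\varphi_i\Big(\frac{A_{s-1}x_{s-1}+aT_ic_i}{A_{s-1}+aT_i}\Big).$$
> 2. Compute
> $$z_s=\arg\min_z\Big\{ag(z)+a\sum_i\langle p_i,z\rangle+\sum_i\frac{\|z-c_i\|^2}{2T_i}\Big\},\qquad x_s=\frac{A_{s-1}x_{s-1}+az_s}{A_s}.$$
> 3. For each $i$ such that $T_i$ divides $s$, replace $c_i$ by the mean of $z_{s-T_i+1},\dots,z_s$.

Step 2 is one proximal mapping of $g$. We call each general step an *iteration*.

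**Proposition 2.1.** The scheme evaluates $\nabla\varphi_i$ exactly $K_i\le1+28\sqrt{L_i/m}$ times, and
$$\Phi(x_N)-\min\Phi\le\tfrac14\big(\Phi(x_0)-\min\Phi\big).$$

*Proof.* The count is clear. Let $u$ minimize $\Phi$. Fix $i$ and a block of $T_i$ iterations during which $p_i$ and $c_i$ are constant. Denote by $(A,x,c)$ and $(A^+,x^+,c^+)$ the values of $(A_s,x_s,c_i)$ before and after the block.

With $B=aT_i=28/(mK_i)$, we have $A^+=A+B$ and $x^+=(Ax+Bc^+)/A^+$. The gradient $p_i$ is evaluated at $\hat x=(Ax+Bc)/A^+$, so
$$x^+-\hat x=\frac B{A^+}(c^+-c).$$
Moreover, $L_iB^2\le4/m\le A^+$.

Let $\ell\le\varphi_i$ be the linearization of $\varphi_i$ at $\hat x$. The descent lemma gives
$$A^+\varphi_i(x^+)\le A\ell(x)+B\ell(c^+)+\tfrac12\|c^+-c\|^2.$$
Since $\ell(c^+)\le\varphi_i(u)+\langle p_i,c^+-u\rangle$, it follows that
$$A^+\big(\varphi_i(x^+)-\varphi_i(u)\big)-A\big(\varphi_i(x)-\varphi_i(u)\big)\le a\sum_{s\in\text{block}}\langle p_i,z_s-u\rangle+\tfrac12\|c^+-c\|^2.\tag{2.2}$$
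Convexity of $g$ yields
$$A_N\big(g(x_N)-g(u)\big)-A_0\big(g(x_0)-g(u)\big)\le a\sum_{s=1}^N\big(g(z_s)-g(u)\big).\tag{2.3}$$
The objective in Step 2 is strongly convex with parameter $\sum_i1/T_i$. Hence
$$a\Big(g(z_s)-g(u)+\sum_i\langle p_i,z_s-u\rangle\Big)\le\sum_i\frac{\|u-c_i\|^2-\|u-z_s\|^2-\|z_s-c_i\|^2}{2T_i}.\tag{2.4}$$
By Jensen's inequality, the $i$-th term on the right of (2.4), summed over one of its blocks, is at most
$$\tfrac12\big(\|u-c\|^2-\|u-c^+\|^2-\|c^+-c\|^2\big).$$

Now add (2.3) and all instances of (2.2), and apply (2.4). The terms $\|c^+-c\|^2$ cancel and the other squares telescope, so
$$A_N\big(\Phi(x_N)-\Phi(u)\big)\le A_0\big(\Phi(x_0)-\Phi(u)\big)+\frac q2\|x_0-u\|^2\le\frac8m\big(\Phi(x_0)-\Phi(u)\big).$$
The last step uses $q\le4$ and strong convexity. Since $A_N=32/m$, the claim follows. $\square$

## 3. A Smoothing and Mixing Algorithm for Smooth Bi-Level Optimization

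Assumptions I and II are in force throughout this section.

### 3.1. The General Framework

For $\theta>0$, define
$$F_\theta=H+\theta\omega,\qquad G_\theta(x)=F_\theta(x)-\min F_\theta.$$
A *pass with tolerance* $t>0$ applies the multi-rate scheme to $\Phi=g+f+h_\mu+\theta\omega$, with $\mu=t/(6\beta)$ and $m=\theta\sigma$. The three smooth terms have constants $L_f$, $6\alpha\beta/t$ and $\theta L_\omega$.

Since $\Phi\le F_\theta\le\Phi+t/3$, Proposition 2.1 shows that a pass from $x$ to $x'$ satisfies
$$G_\theta(x')\le\frac14\Big(G_\theta(x)+\frac t3\Big)+\frac t3\le\frac14G_\theta(x)+\frac t2.\tag{3.1}$$

Restarting with a decreasing smoothing parameter is a known way of avoiding logarithmic factors [19] [20]. It requires a bound on the initial gap, which we obtain from one trial pass.

> **Solve**$(\theta,\eta,x)$
>
> 1. Obtain $x'$ from $x$ by a pass with tolerance $\eta$.
> 2. Let $I\ge0$ be the least integer with $2^I\eta\ge\frac13\big(F_\theta(x)-F_\theta(x')+2\eta\big)$.
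> 3. Continue from $x'$ with $I$ passes, of tolerances $2^{I-1}\eta,\dots,2\eta,\eta$. Return the last point.

**Lemma 3.1.** For $x\in\operatorname{dom}g$, Solve$(\theta,\eta,x)$ returns a point at which $G_\theta\le\eta$. It makes at most $1+\log_2(2+G_\theta(x)/\eta)$ passes, and their tolerances satisfy $\sum t^{-1/2}\le5\eta^{-1/2}$.

*Proof.* Put $D=F_\theta(x)-F_\theta(x')$, so that $G_\theta(x)=G_\theta(x')+D$. Inequality (3.1) gives
$$G_\theta(x')\le\frac{D+2\eta}3\le2^I\eta.$$
By (3.1) again, a pass with tolerance $t$ turns a gap of at most $2t$ into a gap of at most $t$. The final gap is therefore at most $\eta$.

If $I\ge1$, minimality of $I$ and $D\le G_\theta(x)$ imply $2^I\le2+G_\theta(x)/\eta$. Finally, $1+\sum_{i\ge0}2^{-i/2}<5$. $\square$

### 3.2. The Method for the Smooth Bi-Level Problem

An approximate minimizer of $F_\theta$ may exceed $\omega^*$ by $\eta/\theta$, which is large when $\theta$ is small. We cancel this excess by mixing two consecutive approximate minimizers. Combining solutions for two neighboring multipliers is a familiar device in Lagrangian relaxation [21]. Here the weights are determined by observed inner values.

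> **Bi-level Smoothing and Mixing (BiSM)**
>
> **Input:** $\varepsilon,\delta>0$.
>
> **Initialization:** $x^{-1}\in\operatorname{dom}g$ and $\eta=\varepsilon/6$.
>
> **Stage** $j=0,1,\dots$:
>
> 1. Set $\theta_j=\eta/(2^j\delta)$ and $x^j=\text{Solve}(\theta_j,\eta,x^{j-1})$.
> 2. Let $k\in\{0,\dots,j\}$ be the least index with $H(x^k)\le H(x^j)+2\eta$.
> 3. If $k=0$, output $y^j=x^0$. Otherwise output
> $$y^j=\tau x^{k-1}+(1-\tau)x^k,\qquad \tau=\frac{2\eta}{H(x^{k-1})-H(x^j)}\in(0,1).$$

Write $e_j=H(x^j)-H^*\ge0$. Lemma 3.1 gives $F_{\theta_j}(x^j)\le F_{\theta_j}(x^*)+\eta$, that is,
$$e_j+\theta_j\big(\omega(x^j)-\omega^*\big)\le\eta.\tag{3.2}$$

**Lemma 3.2.** At every stage, $H(y^j)\le H(x^j)+4\eta$. If $k\ge1$, then $\omega(y^j)\le\omega^*$.

*Proof.* For $k=0$, the first claim follows from the definition of $k$. Let $k\ge1$ and put $b=H(x^{k-1})-H(x^j)$, so that $\tau b=2\eta$. By convexity,
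$$H(y^j)-H(x^j)\le\tau b+2(1-\tau)\eta\le4\eta.$$
We have $e_{k-1}\ge b$, $e_k\ge0$ and $\theta_k=\theta_{k-1}/2$. Applying (3.2) at the indices $k-1$ and $k$ gives
$$\omega(y^j)-\omega^*\le\frac{\tau(\eta-b)+2(1-\tau)\eta}{\theta_{k-1}}=-\frac{\tau\eta}{\theta_{k-1}}<0.\qquad\square$$

### 3.3. The Global Convergence Rate of BiSM

The starting point affects the complexity only through
$$\Lambda=\log_2\Big(2+\frac{H(x^{-1})-H^*}{\varepsilon}+\frac{\Omega}{\delta}\Big),\qquad \Omega=\max\{\omega(x^{-1}),\omega^*\}-\omega_{\min}.$$

**Theorem 3.1.** Suppose that Assumptions I and II hold, and let $\varepsilon,\delta>0$ satisfy $L_f\delta\le\sigma\varepsilon$. Put $w=\max\{v(\varepsilon),\delta\}$ and $J=\lceil\log_2(w/\delta)\rceil$.

i) Every output of BiSM satisfies $\omega(y^j)\le\omega^*+\delta$. Every output satisfies $\omega(y^j)\le\omega^*$ if, for some $u\in\operatorname{dom}g$,
$$\delta\Big(1+\frac{6(H(u)-H^*)}{\varepsilon}\Big)\le\omega^*-\omega(u).\tag{3.3}$$

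ii) For all $j\ge J$,
$$H(y^j)-H^*\le\varepsilon,\qquad|\omega(y^j)-\omega^*|\le w,\qquad\|y^j-x^*\|^2\le\frac{12w}\sigma.$$

iii) The numbers of evaluations of $\nabla h_\mu$, $\nabla f$ and $\nabla\omega$ in stages $0,\dots,J$ satisfy
$$N_h\le C\Big(\frac1\varepsilon\sqrt{\frac{\alpha\beta w}{\sigma}}+\Lambda^2\Big),$$
$$N_f\le C\Big(\sqrt{\frac{L_fw}{\sigma\varepsilon}}\,\log_2\Big(2+\frac\Delta w\Big)+\Lambda^2\Big),\qquad N_\omega\le C\sqrt\kappa\,\Lambda^2,$$
where $C$ is an absolute constant. These stages use at most $N_h+N_f+N_\omega$ iterations and at most $C\Lambda$ values of $H$ and $\omega$.

*Proof.* i) By Lemma 3.2, only the output $x^0$ needs attention. For $u\in\operatorname{dom}g$ we have $F_{\theta_0}(x^0)\le F_{\theta_0}(u)+\eta$. Using $H(x^0)\ge H^*$ and $\theta_0=\eta/\delta$, we get
$$\omega(x^0)\le\omega(u)+\delta\Big(1+\frac{H(u)-H^*}{\eta}\Big).$$
The choice $u=x^*$ proves the first assertion, and (3.3) proves the second.

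ii) For $j\ge J$ we have $\theta_jv(\varepsilon)\le\eta$. By (3.2) and the definition of $v$,
$$e_j\le\eta+\theta_jv(e_j).$$
If $e_j>\varepsilon$, concavity and $v(0)=0$ give $v(e_j)\le v(\varepsilon)e_j/\varepsilon$. Then $e_j\le\eta+e_j/6$, so $e_j\le6\eta/5<\varepsilon$, a contradiction.

Thus $e_j\le\varepsilon$, and consequently $e_j\le\eta+\theta_jv(\varepsilon)\le2\eta$. Lemma 3.2 now yields $H(y^j)-H^*\le6\eta=\varepsilon$. The other two estimates follow from i) and Lemma 2.1 ii).

iii) Put $r_j=2^j\delta=\eta/\theta_j$, so that $w\le r_J<2w$. Let $P_j$ be the number of passes in stage $j$. We use the bound $\min F_\theta\ge H^*+\theta\omega_{\min}$. For stage $0$ it gives
$$\frac{G_{\theta_0}(x^{-1})}{\eta}\le\frac{H(x^{-1})-H^*}{\eta}+\frac\Omega\delta,$$
so $P_0=O(\Lambda)$ by Lemma 3.1. For $j\ge1$,
$$F_{\theta_j}(x^{j-1})=F_{\theta_{j-1}}(x^{j-1})-\theta_j\omega(x^{j-1})\le H^*+2\theta_j\omega^*+\eta-\theta_j\omega_{\min}.$$
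Hence $G_{\theta_j}(x^{j-1})\le\eta+2\theta_j\Delta$, and
$$P_j=O\big(\log_2(2+\Delta/r_j)\big).\tag{3.4}$$
Since $v(\varepsilon)\le\Delta\le\Omega$, both $J+1$ and every $P_j$ are $O(\Lambda)$. There are therefore $O(\Lambda^2)$ passes in total.

By Proposition 2.1, a pass with tolerance $t$ in stage $j$ uses at most
$$1+28\sqrt{\frac{6\alpha\beta r_j}{\sigma\eta t}},\qquad1+28\sqrt{\frac{L_fr_j}{\sigma\eta}},\qquad1+28\sqrt\kappa$$
evaluations of $\nabla h_\mu$, $\nabla f$ and $\nabla\omega$, respectively. The bound on $N_\omega$ follows at once. The bound on $N_h$ follows from $\sum t^{-1/2}\le5\eta^{-1/2}$ within each stage and $\sum_{j\le J}\sqrt{r_j}\le5\sqrt w$.

For $N_f$, stage $0$ costs $O(\Lambda)$ because $L_f\delta\le\sigma\varepsilon$. By (3.4), the later stages cost $O(\Lambda^2)$ plus a constant multiple of
$$\sqrt{\frac{L_fw}{\sigma\varepsilon}}\sum_{j=1}^J2^{-(J-j)/2}\Big(J-j+\log_2\Big(2+\frac\Delta w\Big)\Big).$$
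The sum is $O(\log_2(2+\Delta/w))$. Finally, a pass has $\max_iK_i\le\sum_iK_i$ iterations, and a stage needs function values at only three points. $\square$

**Remark 3.1.** Suppose that $\Delta>0$ and take $\delta=\varepsilon^2$. For small $\varepsilon$, condition (3.3) holds and $\Lambda=O(\log(1/\varepsilon))$. Concavity also gives $v(\varepsilon)\ge v(1)\varepsilon\ge\delta$. The method thus returns super-optimal, $\varepsilon$-optimal points after
$$O\Big(\varepsilon^{-1}\sqrt{\alpha\beta v(\varepsilon)/\sigma}\Big)$$
iterations. Under the error bound of Remark 2.2 this is $O(\varepsilon^{-1+1/(2p)})$, without knowledge of $p$ or $c_0$. As in [1], the guarantee holds from an instance-dependent index onward; no stopping test for the inner accuracy is claimed.

To obtain a single convergent sequence, we try several tolerances, as is done for unknown restart parameters in [22]. In round $l=1,2,\dots$, and for each $s=0,\dots,l$, run BiSM from $x^{-1}$ with
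$$\varepsilon=2^{-l-s},\qquad\delta=2^{-3l},$$
for $\lfloor2^l/(s+1)^2\rfloor$ iterations. Among the latest outputs of these runs, the round returns one with the smallest value of $H$. If there is no output, it returns $x^{-1}$. Let $\hat y^n$ be the result of the last round completed within $n$ iterations in total.

**Corollary 3.1.** Under Assumptions I and II, $\hat y^n\to x^*$ and $H(\hat y^n)-H^*=o(1/n)$. If $\Delta>0$, then $\omega(\hat y^n)\le\omega^*$ for all large $n$. If $v(t)=O(t^{1/p})$ as $t\downarrow0$ for some $p\ge1$, then
$$H(\hat y^n)-H^*=O\Big(\Big(\frac{\log^2n}{n}\Big)^{\frac{2p}{2p-1}}\Big),\qquad\|\hat y^n-x^*\|^2=O\Big(\Big(\frac{\log^2n}{n}\Big)^{\frac{2}{2p-1}}\Big).$$

*Proof.* Round $l$ uses between $2^l$ and $2^{l+1}$ iterations. The last completed round therefore satisfies $2^l\le n<2^{l+3}$.

For large $l$, all its runs satisfy $L_f\delta\le\sigma\varepsilon$ and $\Lambda=O(l)$. By Theorem 3.1, run $s$ reaches its stage $J$ output within
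$$C'\big(2^{l+s}\sqrt{v(2^{-l-s})}+2^{l/2}\big)$$
iterations, where $C'$ does not depend on $l$ or $s$. For large $l$, we also have $C'2^{l/2}+1\le2^{l-1}/(l+1)^2$. The round thus achieves inner error at most $2^{-l-s}$ whenever $0\le s\le l$ and
$$2C'(s+1)^2\,2^s\sqrt{v(2^{-l-s})}\le1.\tag{3.5}$$
For each fixed $s$, this holds for all large $l$, which proves the $o(1/n)$ rate.

If $v(t)=O(t^{1/p})$, then (3.5) holds for
$$l+s=\Big\lfloor\frac{2p}{2p-1}\log_2\frac{2^l}{C''(l+1)^2}\Big\rfloor$$
with a sufficiently large constant $C''\ge1$. This integer lies in $[l,2l]$ for large $l$, and the stated inner rate follows.

Theorem 3.1 i) gives $\omega(\hat y^n)\le\omega^*+2^{-3l}$ for large $l$. Lemma 2.1 then yields both assertions about the distance. If $\Delta>0$, fix $u\in\operatorname{dom}g$ with $\omega(u)<\omega^*$. Since $\delta/\varepsilon\le2^{-l}$ in every run, (3.3) holds for all runs of all late rounds. $\square$

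### 3.4. Optimality of the Complexity Bound

A *query to $h$* is a pair $(x,\mu)$ chosen by the method, and the answer is $h(x)$, $h_\mu(x)$, $\nabla h_\mu(x)$. A *query to $f$* returns $f(x)$ and $\nabla f(x)$. In each statement below, the method knows all functions other than the queried one and may perform arbitrary computations.

We use Nesterov's chain [23] and the standard rotation argument (see [24]). The additional point is to control the entire function $v$ and all values of $\mu$ at once.

Fix $n\ge0$ and $R>0$, and put $k=n+1$ and $c=R/\sqrt{2k}$. For orthonormal vectors $u_1,\dots,u_{2k}\in\mathbb R^d$, define
$$\xi_0(x)=c,\qquad\xi_i(x)=\langle u_i,x\rangle,\qquad\rho(x)=\big(\xi_{i-1}(x)-\xi_i(x)\big)_{i=1}^{2k},\qquad\bar x=c\sum_{i=1}^{2k}u_i.$$
The linear part $Q$ of $\rho$ has norm at most $2$. The point $\bar x$ is the only zero of $\rho$ in the ball $\|x\|\le R$, and $\|\bar x\|=R$.

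**Lemma 3.3.** Let $d\ge3k$. Suppose that the answer to a query at $x$ depends on the vectors $u_i$ only through $\|\rho(x)\|$ and $Q^\top\rho(x)$. For any deterministic method making $n$ queries, the $u_i$ can be chosen so that its output $y$ satisfies
$$\|\rho(y)\|\ge\frac R{\sqrt2\,k},\qquad\|y-\bar x\|^2\ge\frac{R^2}2.$$

*Proof.* After the $s$-th query point is chosen, select a unit vector $u_s$ orthogonal to $u_1,\dots,u_{s-1}$ and to all query points so far. After the output is chosen, select $u_k,\dots,u_{2k}$ orthonormal and orthogonal to the earlier vectors, to all query points and to $y$. This is possible because $d\ge3k$.

At the $s$-th query point, $\xi_i=0$ for $i\ge s$, so $\rho_i=0$ for $i>s$. With $u_0=0$, we obtain $Q^\top\rho=\sum_{i\le s}\rho_i(u_{i-1}-u_i)$. The answer thus depends only on $u_1,\dots,u_s$, and the construction is consistent.

Finally, $\xi_i(y)=0$ for $i\ge k$. This gives $c=\sum_{i\le k}\rho_i(y)\le\sqrt k\,\|\rho(y)\|$ and $\|y-\bar x\|^2\ge(k+1)c^2$. $\square$

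**Theorem 3.2.** Let $V:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and let $\varepsilon>0$ satisfy $V(\varepsilon)>0$. Let $d\ge3(n+1)$ and $\omega=\frac\sigma2\|\cdot\|^2$.

i) Suppose that
$$n+1\le\frac1{4\varepsilon}\sqrt{\frac{\alpha\beta V(\varepsilon)}\sigma}.$$
For every deterministic method making $n$ queries to $h$, there is an instance satisfying Assumption I and $v\le V$ on $[0,\infty)$ for which the output $y$ has
$$H(y)-H^*>\varepsilon,\qquad\|y-x^*\|^2\ge V(\varepsilon)/\sigma.$$

ii) Suppose that $n+1<\sqrt{L_fV(\varepsilon)/(8\sigma\varepsilon)}$. For every deterministic method making $n$ queries to $f$, there is an instance satisfying Assumption I and $\Delta=V(\varepsilon)$ for which $H(y)-H^*>\varepsilon$.

*Proof.* Take $R^2=2V(\varepsilon)/\sigma$, and let $g$ be the indicator of the ball $\|x\|\le R$.

i) Put $f=0$, $M=\sqrt{\alpha\beta/2}$ and
$$h(x)=M\|\rho(x)\|,\qquad h_\mu(x)=\max_{\|z\|\le1}\big\{M\langle z,\rho(x)\rangle-\beta\mu\|z\|^2\big\}.$$
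Then $h_\mu$ is convex and $h-\beta\mu\le h_\mu\le h$. The maximizer $z(x)$ is the projection of $M\rho(x)/(2\beta\mu)$ onto the unit ball, and $\nabla h_\mu(x)=MQ^\top z(x)$. This gradient is Lipschitz continuous with constant $4M^2/(2\beta\mu)=\alpha/\mu$, and the answers have the form required in Lemma 3.3.

We have $H^*=0$, $x^*=\bar x$ and $\Delta=V(\varepsilon)$. The hypothesis on $n$ reads $k\le MR/(4\varepsilon)$. Lemma 3.3 therefore gives
$$H(y)\ge\frac{MR}{\sqrt2\,k}>\varepsilon,\qquad\|y-x^*\|^2\ge\frac{V(\varepsilon)}\sigma.$$

It remains to show that $v\le V$. For $t\ge\varepsilon$, we have $v(t)\le\Delta\le V(t)$. Let $t<\varepsilon$ and $H(x)\le t$. Then $|\xi_i(x)-c|\le\sqrt{2k}\,t/M$ for all $i$, and so
$$\omega^*-\omega(x)\le\sigma\langle\bar x,\bar x-x\rangle=\sigma c\sum_{i=1}^{2k}\big(c-\xi_i(x)\big)\le\frac{2k\sigma R}{M}\,t\le\frac{V(\varepsilon)}\varepsilon\,t\le V(t).$$
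The last inequality uses concavity of $V$ and $V(0)\ge0$.

ii) Put $h=h_\mu=0$ and $f=\frac{L_f}8\|\rho\|^2$, which is convex and $L_f$-smooth. Again $H^*=0$ and $\Delta=V(\varepsilon)$. By Lemma 3.3,
$$H(y)\ge\frac{L_fR^2}{16k^2}=\frac{L_fV(\varepsilon)}{8\sigma k^2}>\varepsilon.\qquad\square$$

**Remark 3.2.** Fix a nonzero $V$ as above with $V(t)\to0$ as $t\downarrow0$. Consider all instances, in all dimensions, with given constants, with $v\le V$, and with $H(x^{-1})-H^*\le1$ and $\Omega\le1$. For small $\varepsilon$, the instance in i) belongs to this class when $x^{-1}=0$. Theorem 3.1 with $\delta=\varepsilon^2$ and Theorem 3.2 then determine the deterministic minimax number of queries to $h$:
$$\Theta\Big(\frac1\varepsilon\sqrt{\frac{\alpha\beta V(\varepsilon)}{\sigma}}\Big)\qquad(\varepsilon\downarrow0),$$
with absolute constants. The lower bound asks only for inner accuracy, so the outer guarantees cost at most a constant factor.

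Moreover, if $\delta\le\Delta$, the leading term of $N_f$ is $O(\sqrt{L_f\Delta/(\sigma\varepsilon)})$. By ii), it is optimal in terms of $\Delta$.

## 4. BiSM for Nonsmooth Bi-Level Optimization Problems

For nonsmooth $\omega$, it is assumed in [1] that $\omega$ is both strongly convex and Lipschitz continuous on the whole space. These two properties are incompatible, so we use the following condition instead.

**Assumption III.** $\omega=\omega_1+\omega_2$, where $\omega_1$ satisfies Assumption II and $\omega_2$ is $(\alpha',\beta')$-smoothable.

If $\omega_2$ is convex and $\ell$-Lipschitz continuous, its Moreau envelopes give $(\alpha',\beta')=(1,\ell^2/2)$ [14]. In particular, the elastic net is covered.

We modify only the passes. A pass with tolerance $t$ now applies the multi-rate scheme, with $m=\theta\sigma$, to
$$\Phi=g+f+h_\mu+\theta\omega_1+\theta(\omega_2)_\nu,\qquad\mu=\frac t{6\beta},\qquad\nu=\frac t{6\theta\beta'}.$$

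**Theorem 4.1.** Suppose that Assumptions I and III hold and that $L_f\delta\le\sigma\varepsilon$.

i) The conclusions of Theorem 3.1 hold, with $N_\omega$ counting the gradients of $\omega_1$. In addition, stages $0,\dots,J$ use
$$N_{\omega_2}\le C\Big(\sqrt{\frac{\alpha'\beta'}{\sigma\delta}}+\Lambda^2\Big)$$
smoothed gradients of $\omega_2$, and $N_{\omega_2}$ is added to the bound on the iterations.

ii) Let $n+1<\sqrt{\alpha'\beta'/(8\sigma\delta)}$ and $d\ge3(n+1)$. For every deterministic method making $n$ queries to $\omega_2$, there is an instance satisfying Assumptions I and III for which $\omega(y)>\omega^*+\delta$.

*Proof.* i) We still have $\Phi\le F_\theta\le\Phi+t/3$, and there are four smooth terms. Hence (3.1) remains valid. Apart from the cost of a pass, the proofs of Lemmas 3.1 and 3.2 and of Theorem 3.1 use only (3.1) and the strong convexity of $\omega$.

The new term has smoothness constant $6\theta^2\alpha'\beta'/t$. A pass in stage $j$ evaluates its gradient at most $1+28\sqrt{6\theta_j\alpha'\beta'/(\sigma t)}$ times. By Lemma 3.1, stage $j$ therefore uses
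$$P_j+O\Big(\sqrt{\frac{\alpha'\beta'}{\sigma2^j\delta}}\Big)$$
such evaluations. Summing over $j$ proves the bound.

ii) Take $R^2=2\delta/\sigma$ and $f=h=0$, and let $g$ be the indicator of the ball $\|x\|\le R$. Put $\omega_1=\frac\sigma2\|\cdot\|^2$ and $\omega_2=\sqrt{\alpha'\beta'/2}\,\|\rho\|$, smoothed as in Theorem 3.2. Then $\omega^*\le\omega(\bar x)=\delta$, whereas Lemma 3.3 gives
$$\omega(y)\ge\frac1{\sqrt2\,k}\sqrt{\frac{\alpha'\beta'\delta}{\sigma}}>2\delta.\qquad\square$$

The costs of the two nonsmooth terms thus add. In Proposition 4.1 of [1], the corresponding bound is a product of order $\varepsilon^{-2}\delta^{-2}$, and its $\delta$ controls only the error of the Moreau envelope.

## 5. Conclusion

For a strongly convex outer function and a smoothable inner term, we have replaced the $O(\varepsilon^{-2})$ bound of [1] by a bound whose leading term is $\varepsilon^{-1}\sqrt{\alpha\beta v(\varepsilon)/\sigma}$ when the outer tolerance is small. This term is optimal for deterministic methods in high dimension, for every concave upper bound on $v$. The method attains it without knowing $v$, controls the outer value and the distance to the true solution, and is super-optimal under (3.3).

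Several questions remain open. Our lower bound concerns classes defined by $v$; we do not prove optimality on the smaller classes defined by Hölderian error bounds, or for randomized methods. We also do not know whether the logarithmic factor in $N_f$, the square of $\Lambda$ in $N_\omega$, or the logarithms in Corollary 3.1 are necessary.

## References

[1] Xiaoyin, N.S. and Yang, L. (2025) Convergence Rate Analysis of Modified BiG-SAM for Solving Bi-Level Optimization Problems Based on S-FISTA. *Journal of Applied Mathematics and Physics*, **13**, 1555-1576.

[2] Tikhonov, A.N. and Arsenin, V.Y. (1977) Solutions of Ill-Posed Problems. Winston & Sons.

[3] Solodov, M. (2007) An Explicit Descent Method for Bilevel Convex Optimization. *Journal of Convex Analysis*, **14**, 227-237.

[4] Merchav, R., Sabach, S. and Teboulle, M. (2024) Dynamic FISTA for Convex Composite Bi-Level Optimization. arXiv:2407.21221.

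[5] Chen, P., Shi, X., Jiang, R. and Wang, J. (2024) Penalty-Based Methods for Simple Bilevel Optimization under Hölderian Error Bounds. arXiv:2402.02155.

[6] Samadi, S., Burbano, D. and Yousefian, F. (2025) On Iteratively Regularized First-Order Methods for Simple Bilevel Optimization. arXiv:2504.08079.

[7] Song, W., Shi, X. and Jiang, R. (2026) Sharp Regularization Bounds for Simple Bilevel Optimization: A Value Function Approach. arXiv:2612.28016.

[8] Beck, A. and Sabach, S. (2014) A First Order Method for Finding Minimal Norm-Like Solutions of Convex Optimization Problems. *Mathematical Programming*, **147**, 25-46.

[9] Sabach, S. and Shtern, S. (2017) A First Order Method for Solving Convex Bilevel Optimization Problems. *SIAM Journal on Optimization*, **27**, 640-660.

[10] Doron, L. and Shtern, S. (2022) Methodology and First-Order Algorithms for Solving Nonsmooth and Non-Strongly Convex Bilevel Optimization Problems. arXiv:2212.09843.

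[11] Wang, J., Shi, X. and Jiang, R. (2024) Near-Optimal Convex Simple Bilevel Optimization with a Bisection Method. arXiv:2402.05415.

[12] Zhang, H., Chen, L., Xu, J. and Zhang, J. (2024) Functionally Constrained Algorithm Solves Convex Simple Bilevel Problems. arXiv:2409.06530.

[13] Boţ, R.I., Chenchene, E., Csetnek, E.R. and Hulett, D.A. Fast Diagonal Methods for Hierarchical Variational Inequalities. arXiv:2612.45819.

[14] Beck, A. and Teboulle, M. (2012) Smoothing and First Order Methods: A Unified Framework. *SIAM Journal on Optimization*, **22**, 557-580.

[15] Nesterov, Y. (2005) Smooth Minimization of Non-Smooth Functions. *Mathematical Programming*, **103**, 127-152.

[16] Lan, G. and Ouyang, Y. (2016) Accelerated Gradient Sliding for Structured Convex Optimization. arXiv:1609.04905.

[17] Zhang, J. and Jaillet, P. (2025) Multi-Timescale Primal Dual Hybrid Gradient with Application to Distributed Optimization. arXiv:2506.15387.

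[18] Auslender, A. and Teboulle, M. (2006) Interior Gradient and Proximal Methods for Convex and Conic Optimization. *SIAM Journal on Optimization*, **16**, 697-725.

[19] Allen-Zhu, Z. and Hazan, E. (2016) Optimal Black-Box Reductions between Optimization Objectives. *Advances in Neural Information Processing Systems*, **29**.

[20] Xu, Y., Yan, Y., Lin, Q. and Yang, T. (2016) Homotopy Smoothing for Non-Smooth Problems with Lower Complexity than $O(1/\epsilon)$. *Advances in Neural Information Processing Systems*, **29**.

[21] Jain, K. and Vazirani, V.V. (2001) Approximation Algorithms for Metric Facility Location and $k$-Median Problems Using the Primal-Dual Schema and Lagrangian Relaxation. *Journal of the ACM*, **48**, 274-296.

[22] Roulet, V. and d'Aspremont, A. (2020) Sharpness, Restart, and Acceleration. *SIAM Journal on Optimization*, **30**, 262-289.

[23] Nesterov, Y. (2004) Introductory Lectures on Convex Optimization: A Basic Course. Kluwer.

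[24] Ouyang, Y. and Xu, Y. (2021) Lower Complexity Bounds of First-Order Methods for Convex-Concave Bilinear Saddle-Point Problems. *Mathematical Programming*, **185**, 1-35.
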